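# Removing the Marchenko–Pastur Bulk of a Weight Matrix by Deleting Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Matrix Theory (RMT) models a trained $N\times N$ layer of a deep neural network (DNN) as $W=R+S$, where $R$ is Gaussian noise and $S$ is a low-rank signal. The theory of RMT-based pruning subtracts $R$, whereas weight pruning sets entries of $W$ to zero. We ask how much of $R$ can be removed by the second operation alone. For a unit spike with entries of equal size, we prove that the smallest operator-norm error over all $2^{N^2}$ masks is $(2.44\ldots+o(1))N^{-3/8}$. The optimal mask is essentially unique: it keeps the *smallest* weights whose signs agree with the signal. We also find the exact constant for general bounded signal profiles, and a sharp threshold of order $N^{3/2}/\sqrt{\log N}$ for the number of weights that must be kept. We then show that a data-free mask can carry out Marchenko–Pastur truncation. Finally, for an arbitrary target matrix we determine the optimal error up to a constant factor and an additive $O(\log N/\sqrt N)$. For delocalized targets of rank $r$ it has order $(r/N)^{3/8}$.

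## 1 Introduction

The spectra of many trained weight matrices consist of a Marchenko–Pastur (MP) bulk and some outliers [3, 4]. It is natural to read the bulk as noise and the outliers as learned information. Berlyand, Bourdais, Owhadi and Shmalo [1] base a data-free pruning method on this reading. Their theorems concern a layer $W=R+S$ and describe the effect of replacing $W$ by $S$. Their algorithm for Vision Transformers obtains its sparsity by deleting small entries of $W$.

These are different operations. The matrix $S$ is dense, and its entries are about $\sqrt N$ times smaller than those of $R$. Every weight that survives pruning still carries all of its noise. This leads to the question studied here:

*How close to $S$ can one get by only deleting entries of $R+S$, and which entries should be deleted?*

The sequel [2] certifies a given mask when the removed part has little effect on the data, but does not determine which matrices masks can reach. Three other lines of work are related.

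- Masks of random networks can perform well, and the signs of the weights matter [5]. The strong lottery ticket theorems [6–9] prove that good masks exist. They use extra width and depth to obtain several random candidates for each target weight. Here there is one candidate per position.
- Randomized sparsification [10] approximates a matrix by a sparse unbiased estimate. Our constructions borrow the idea of unbiasedness, but may not rescale the kept entries.
- Norm regularization [11] deletes entries to bring a heavy-tailed matrix down to the Gaussian scale. Our aim is to go far below that scale while preserving a signal.

To our knowledge, neither the exponent nor the constant in our question was known. The main difficulty is the sharp lower bound, since a mask chosen after seeing $W$ might arrange cancellations between the kept weights. We exclude this with a bound of Alon–Boppana type that holds for all masks at once. The guiding idea comes from Augeri [12], who showed that, at the exponential scale of the number of edges, the spectrum of a sparse Wigner matrix can deviate only towards solutions of quadratic vector equations. We prove the one-sided statement that we need directly.

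Section 2 introduces the model and shows that magnitude pruning cannot remove the noise. Section 3 describes two pruning rules. Section 4 states the main results for low-rank targets, and Section 5 treats more general targets. The proofs are in the appendices.

## 2 Randomness and masks in weight layers

### 2.1 A DNN with a spiked layer

As in [1], we single out one $N\times N$ layer and write the logits of the DNN as
$$X_W(s)=\psi_2\big(W\psi_1(s)\big),\qquad W=R+S .$$
The entries of $R$ are i.i.d. $N(0,1/N)$, and $S$ is deterministic. The squared singular values of $R$ follow the MP distribution, and $\|R\|\to2$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. The symbol $\mathcal N$ denotes a standard normal variable, and "w.h.p." means with probability tending to one as $N\to\infty$. We put
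$$t_{ij}=\sqrt N\,W_{ij},\qquad m_{ij}=\sqrt N\,S_{ij},\qquad a=(8\pi)^{1/4},\qquad \kappa=\tfrac23a .$$

### 2.2 Pruning by masks

A *mask* is a matrix $M\in\{0,1\}^{N\times N}$, and it may depend on $W$ in any way. For a target matrix $T$, define
$$D(T)=\min_M\|M\circ W-T\| .$$
Let $D_k(T)$ be the same minimum over masks with at most $k$ ones. The case $T=S$ is the removal of noise. The case $S=0$ asks which matrices can be cut out of an untrained layer.

### 2.3 Magnitude pruning does not remove the noise

Magnitude pruning at a fixed threshold applies an odd function to each entry. So do data-free $L_1$ and $L_2$ shrinkage, and any composition of these steps.

**Proposition 2.1.** *Suppose $|S_{ij}|\le K/N$, and let $A_{ij}=F_{ij}(W_{ij})$ with deterministic odd functions $F_{ij}$. For large $N$,*
$$\big(\mathbb E\|A-S\|^2\big)^{1/2}\ge \frac{\|S\|}{1+2K}.$$

The proof is in Appendix D.

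## 3 Pruning strategies that keep the small weights

### 3.1 Pruning towards a fixed target

The mean of any masked matrix lies in the box
$$\mathcal B=\{B:\ -\mathbb E(W_{ij})_-\le B_{ij}\le \mathbb E(W_{ij})_+\ \text{ for all } i,j\}.$$
If all $|m_{ij}|\le1$, this box contains every matrix whose entries are at most $1/(13\sqrt N)$ in absolute value.

**Rule 1.** Given $B\in\mathcal B$, keep $W_{ij}$ exactly when $0<t_{ij}\operatorname{sign}(B_{ij})\le u_{ij}$. The number $u_{ij}\in[0,\infty]$ is chosen so that the masked entry has mean $B_{ij}$.

This rule explains the exponent $3/8$. A small window $(0,u]$ gives a mean of order $u^2/\sqrt N$ and a variance of order $u^3/N$. A mean of order $1/N$ therefore requires $u\asymp N^{-1/4}$, and leaves noise of norm $u^{3/2}\asymp N^{-3/8}$.

### 3.2 Pruning towards a target computed from the weights

In practice the target is computed from $W$, so we need a rule that works for many targets simultaneously. Let $\gamma_2(T)$ be the minimum, over factorizations $T=UV^{\mathsf T}$, of the product of the largest Euclidean row norms of $U$ and $V$. Note that $|T_{ij}|\le\gamma_2(T)$.

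**Rule 2.** Fix $1\le G\le\sqrt N/10$, and define $u\le1$ by $\mathbb E|\mathcal N|\mathbf 1_{|\mathcal N|\le u}=2G/\sqrt N$. Given $T$ with $\gamma_2(T)\le G/N$, delete all weights with $|t_{ij}|>u$. Keep each remaining weight independently with probability
$$\tfrac12\big(1+\operatorname{sign}(W_{ij})\,NT_{ij}/G\big).$$

## 4 Main theoretical results

### 4.1 Assumptions for the main theorems

**Assumption 1 (Delocalized signal).** We have $\|S\|_F\le K_0$ and $\max_{i,j}|S_{ij}|\le(N\log N)^{-1/2}$.

This assumption is in force from now on.

**Assumption 2 (Profile of the target).** We have
$$T_{ij}=\frac{\theta}{N}h_{ij},\qquad h_{ij}=h(x_i,y_j).$$
Here $h\not\equiv0$ is a fixed continuous function on a product $\mathcal X\times\mathcal Y$ of compact metric spaces. The empirical measures of $(x_i)$ and $(y_j)$ converge weakly to measures $\nu_1,\nu_2$ of full support. The strength $\theta=\theta_N>0$ is bounded away from zero and is $o(\sqrt N)$.

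For a target $\sum_{l\le r}\sigma_lu_lv_l^{\mathsf T}$ of fixed rank, take $x_i=(\sqrt N u_l(i))_l$, $y_j=(\sqrt N v_l(j))_l$ and $h(x,y)=\sum_l\sigma_lx_ly_l$. Letting $\theta$ grow covers the variant in which the pruned layer may be multiplied by a small scalar.

Define
$$\Lambda(h)=\inf_{f,g}\max\Big\{\sup_x\Big[\frac1{f(x)}+\int|h(x,y)|^{3/2}g(y)\,d\nu_2\Big],\ \sup_y\Big[\frac1{g(y)}+\int|h(x,y)|^{3/2}f(x)\,d\nu_1\Big]\Big\},\tag{1}$$
where $f$ and $g$ are positive and continuous. This is Lehner's expression [16] for the spectral edge associated with the variance profile $|h|^{3/2}$.

Multiplying the profile by $\kappa$ multiplies $\Lambda$ by $\sqrt\kappa$. If the maximum in (1) equals $\lambda$, then $f,g\ge1/\lambda$, and so $\Lambda^2\ge\iint|h|^{3/2}>0$. If $|h|\equiv1$, then $\Lambda=2$. Indeed, $f=g=1$ gives the value $2$, and the integrals of the two brackets always sum to at least $4$.

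### 4.2 A theorem on the smallest residual noise

**Theorem 4.1.** *Under Assumptions 1 and 2,*
$$\frac{D(T)}{\theta^{3/4}N^{-3/8}}\longrightarrow\sqrt\kappa\,\Lambda(h)\quad\text{in probability},$$
*and Rule 1 with $B=T$ attains this limit.*

*Suppose moreover that $|h|\equiv1$. Let $M^\circ$ keep $W_{ij}$ exactly when*
$$0<W_{ij}h_{ij}\le a\,\theta^{1/2}N^{-3/4}.$$
*If masks $M$ satisfy $\|M\circ W-T\|/D(T)\to1$ in probability, then $M$ and $M^\circ$ differ in $o_{\mathbb P}(\theta^{1/2}N^{7/4})$ positions.*

The proof is in Appendix C.

For example, let $T=S=uv^{\mathsf T}$ with $u,v\in\{\pm N^{-1/2}\}^N$. Changing the signs of rows and columns reduces this to $h\equiv1$, so
$$D(S)=(2\sqrt\kappa+o_{\mathbb P}(1))N^{-3/8},\qquad 2\sqrt\kappa=2.44\ldots$$
The mask $M^\circ$ keeps about $(2/\pi)^{1/4}N^{7/4}$ weights. Thus almost every weight kept by a near-optimal mask is among the first that magnitude pruning would delete.

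### 4.3 A theorem on how many weights must be kept

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold with $\theta=1$. Put $\|h\|_1=\iint|h|\,d\nu_1d\nu_2$ and*
$$k_*=\|h\|_1\frac{N^{3/2}}{\sqrt{\log N}}.$$
*For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold w.h.p. for any sequence $k=k_N$.*

1. *If $k\le(1-\varepsilon)k_*$, then $D_k(T)\ge c$.*
2. *If $k\ge(1+\varepsilon)k_*$, then*
$$c\max\{\sqrt{N/k},\,N^{-3/8}\}\le D_k(T)\le C\max\{\sqrt{N/k},\,N^{-3/8}\}.$$

The proof is in Appendix D. Across $k_*$, the error drops from a constant to order $(\log N/N)^{1/4}$. Just above the threshold our construction keeps very large weights. It moves to smaller weights as the budget grows, and budgets beyond order $N^{7/4}$ do not improve the rate.

### 4.4 A theorem on data-free MP pruning by a mask

**Theorem 4.3.** *Let $G$ be as in Rule 2. W.h.p. the matrix $W$ has the following property. For every $T$ with $\gamma_2(T)\le G/N$, with probability at least $1-N^{-2}$ over the choices made by Rule 2, its output $A$ satisfies*
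$$\|A-T\|\le CG^{3/4}N^{-3/8},\qquad \#\{A_{ij}\ne0\}\le CG^{1/2}N^{7/4},\qquad \|A\|_F^2\le CG^{3/2}N^{1/4}.$$
*The constant $C$ depends only on $K_0$.*

**Corollary 4.4.** *Suppose $S$ has fixed rank $r$ and its singular vectors have entries at most $K\sqrt{\log N/N}$ in absolute value. Let $\widehat S=\sum_{l\le r}s_lu_l'v_l'^{\mathsf T}$, where $u'_l,v'_l$ are the top singular vectors of $W$, and the numbers $s_l\in[-K,K]$ may depend on $W$. For a suitable constant $C$, Rule 2 with $T=\widehat S$ and $G=C\log N$ gives, w.h.p., a matrix $A$ with $O(N^{7/4}\sqrt{\log N})$ nonzero entries and*
$$\|A-\widehat S\|=O(N^{-3/8}\log^{3/4}N),\qquad \|A\|_F^2/\|W\|_F^2=O(N^{-3/4}\log^{3/2}N).$$
*Suppose also that $\|\psi_1(s)\|_2\le K$ for all inputs, and that $\psi_2$ is $K$-Lipschitz from $\ell_2$ to $\ell_\infty$. Then the logits and cross-entropy losses of $X_A$ and $X_{\widehat S}$ differ by $O(N^{-3/8}\log^{3/4}N)$, uniformly over inputs.*

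The proofs are in Appendix D. MP truncation keeps the singular values above $2+\varepsilon$. Since $\sigma_{r+1}(W)\le\|R\|$, it has the form $\widehat S$ w.h.p. So a mask computed from $W$ alone reproduces MP truncation and removes almost all of the layer's $L_2$ penalty. The maps $\psi_1,\psi_2$ are allowed to depend on $R$.

### 4.5 Key lemmas: what the signal costs, and why the cost cannot be cancelled

The first lemma concerns a single weight.

**Lemma 4.5.** *Let $t\sim N(m,1)$ with $|m|\le1$.*

(a) *Every $\{0,1\}$-valued random variable $\chi$ satisfies $\operatorname{Var}(\chi t)\ge c|\mathbb E\chi t|^{3/2}$.*

(b) *For $-\mathbb Et_-\le\beta\le\mathbb Et_+$, there is $u\in[0,\infty]$ such that $\chi=\mathbf 1_{0<t\operatorname{sign}\beta\le u}$ satisfies $\mathbb E\chi t=\beta$ and $\mathbb E\chi t^2\le C|\beta|^{3/2}$. As $m,\beta\to0$,*
$$u=(a+o(1))|\beta|^{1/2},\qquad \mathbb E\chi t^2=(\kappa+o(1))|\beta|^{3/2}.$$

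(c) *As $m,\ell\to0$, we have $\mathbb E(\ell t-t^2)_+=(1+o(1))|\ell|^3/(3a^2)$.*

For the next two lemmas, suppose Assumption 2 holds and set
$$\delta=\theta^{1/2}N^{-1/4},\qquad d=\delta N,\qquad Z=\delta^{-3/2}W,\qquad \widetilde T=\delta^{-3/2}T .$$
Then $\delta\to0$, $d\ge cN^{3/4}$, and
$$Z_{ij}=\frac{t_{ij}}{\delta\sqrt d},\qquad \widetilde T_{ij}=\frac{\sqrt d}{N}h_{ij}.\tag{2}$$
In particular, the rows and columns of $\widetilde T$ have norm $O(\sqrt\delta)$.

Given a constant $L\ge1$, call an entry *small* if $|t_{ij}|\le L\delta$. For a mask $M$, put
$$E=M\circ Z-\widetilde T,\qquad V_{ij}=M_{ij}Z_{ij}^2\mathbf 1_{|t_{ij}|\le L\delta}.$$

**Lemma 4.6.** *Fix $\lambda,\varepsilon>0$ and a sufficiently large $L$. W.h.p., every mask with $\|E\|\le\lambda$ satisfies*
$$\sum_{i,j}p_iq_j\Big(\frac{\kappa|h_{ij}|^{3/2}}N-V_{ij}\Big)\le\varepsilon N\qquad\text{for all }p,q\in[0,1]^N .$$

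**Lemma 4.7.** *Fix $0<\eta<\lambda$, $L\ge1$ and $\varepsilon>0$. W.h.p., for every mask with $\|E\|\le\lambda-\eta$ there are $f,g\in[1/\lambda,1/\eta]^N$ such that*
$$\sum_i\Big(\frac1{f_i}+\sum_jV_{ij}g_j-\lambda\Big)_++\sum_j\Big(\frac1{g_j}+\sum_iV_{ij}f_i-\lambda\Big)_+\le\varepsilon N.\tag{3}$$

The proofs are in Appendix B. Lemma 4.6 says that a mask reproducing $T$ pays at least the variance paid by Rule 1. Lemma 4.7 says that this variance contributes to the norm at least as much as it would for independent entries.

## 5 Generalized theoretical results

### 5.1 Arbitrary targets

We now drop Assumption 2. For a matrix $B$, let $\omega(B)^2$ be the largest average of $|\sqrt N B_{ij}|^{3/2}$ over a row or a column. Define the deterministic quantity
$$\mathcal K(T)=\min_{B\in\mathcal B}\big\{\|T-B\|+\omega(B)\big\}.$$

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for large $N$ and every deterministic $T$,*
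$$c\,\mathcal K(T)-\frac C{\sqrt N}\le\mathbb ED(T)\le C\,\mathcal K(T)+\frac{C\log N}{\sqrt N},\qquad \operatorname{Var}D(T)\le\frac1N .$$

**Corollary 5.2.** *Let $T\in\mathcal B$ have rank $r=r_N\in[1,N]$, with nonzero singular values in $[1/K,K]$. Suppose the average of $|T_{ij}|^3$ over each row and each column is at most $(K\sqrt r/N)^3$. Then w.h.p.*
$$c_K(r/N)^{3/8}\le D(T)\le C_K(r/N)^{3/8}.$$

Such a target can therefore be cut out of a single random layer of the same size, with vanishing error, if and only if $r=o(N)$.

### 5.2 Gaussian singular vectors

When the singular vectors have Gaussian entries, a few rows and columns determine the error, and a logarithm appears.

**Theorem 5.3.** *Fix $\theta>0$. Let $T=S=\theta\,\xi\zeta^{\mathsf T}/N$, where $\xi,\zeta$ are independent standard Gaussian vectors, independent of $R$. Then $D(S)/\Delta\to1$ in probability, where*
$$\Delta=\big(\kappa\,\mathbb E|\mathcal N|^{3/2}\big)^{1/2}\,\theta^{3/4}\Big(\frac{3\log N}{2N}\Big)^{3/8}.$$

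The results of this section are proved in Appendix E.

**Remark 5.4.** We have not determined the constants in Theorem 4.2(2) or Corollary 5.2. All of our results concern the model $W=R+S$, and we report no experiments. Whether removing the bulk helps a particular trained network is a separate matter. For the Vision Transformers of [1], removing small singular values was harmful.

## Appendix A. Known results on norms of random matrices

Let $X$ be an $N\times N$ matrix with independent centered entries and $|X_{ij}|\le b$. Let $\sigma^2$ bound the sum of the variances in each row and each column.

**Theorem A.1** ([13]). *The bound $\|X\|\le C(\sigma+b\sqrt{\log N})$ holds in expectation, and also with probability at least $1-N^{-2}$.*

**Theorem A.2** ([14–16]). *Suppose $b\le1$ and $\sigma\le\sigma_0$. For positive vectors $f,g$, with probability at least $1-N^{-2}$,*
$$\|X\|\le\max\Big\{\max_i\Big[\frac1{f_i}+\sum_j\mathbb EX_{ij}^2\,g_j\Big],\ \max_j\Big[\frac1{g_j}+\sum_i\mathbb EX_{ij}^2\,f_i\Big]\Big\}+C(\sigma_0)\,b^{1/3}\log N .$$

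This is the comparison of [14, 15] between $H=\left(\begin{smallmatrix}0&X\\X^{\mathsf T}&0\end{smallmatrix}\right)$ and its free model. The parameters $v,\sigma_*,R$ of those papers are all $O(b)$ here. By Lehner's formula, the free model has norm $\inf_{P\succ0}\lambda_{\max}(P^{-1}+\mathbb E HPH)$, and we take $P=\operatorname{diag}(f,g)$.

We also use Schur's inequality $\|T\circ Y\|\le\gamma_2(T)\|Y\|$, which holds for all matrices $T,Y$ of the same size.

## Appendix B. Proofs of the key lemmas

### B.1 Proof of Lemma 4.5

(a) For every $u>0$ we have $\mathbb E\chi|t|\le u^2+\mathbb E\chi t^2/u$. Taking $u=(\mathbb E\chi t^2)^{1/3}$ gives $|\mathbb E\chi t|\le2(\mathbb E\chi t^2)^{2/3}$. By symmetry we may assume $\mathbb E\chi t\ge0$. Then
$$(\mathbb E\chi t)^2\le(\mathbb E\chi t_+)^2\le\mathbb P(t>0)\,\mathbb E\chi t^2 .$$
Hence $\operatorname{Var}(\chi t)\ge\mathbb P(\mathcal N>1)\,\mathbb E\chi t^2$, and (a) follows.

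(b) The number $u$ exists by continuity. If $u\le1$, then $|\beta|\ge cu^2$ and $\mathbb E\chi t^2\le u|\beta|$. If $u>1$, then $|\beta|\ge c$ and $\mathbb E\chi t^2\le2$. This gives the bound in both cases. As $m,\beta\to0$, the density of $t$ on $[-u,u]$ tends uniformly to $(2\pi)^{-1/2}=2/a^2$. Thus $|\beta|\sim u^2/a^2$ and $\mathbb E\chi t^2\sim2u^3/(3a^2)$.

(c) Use the same approximation of the density, together with $\int_0^{|\ell|}(|\ell|x-x^2)\,dx=|\ell|^3/6$. ∎

### B.2 Proof of Lemma 4.6

**Step 1: Choose a multiplier of bounded rank.** Partition $\mathcal X$ and $\mathcal Y$ into finitely many cells of small diameter. Let $\ell$ be a uniform approximation of $a\operatorname{sign}(h)|h|^{1/2}$ that is constant on products of cells, and put $\ell_{ij}=\ell(x_i,y_j)$. The rank and the entries of this matrix are bounded independently of $N$. For a fine enough partition,
$$\ell_{ij}h_{ij}-\frac{|\ell_{ij}|^3}{3a^2}\ge\kappa|h_{ij}|^{3/2}-\frac\varepsilon2 .\tag{4}$$

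**Step 2: Bound each entry.** Put $s_{ij}=t_{ij}/\delta=\sqrt d\,Z_{ij}$, and define
$$w_{ij}=(\ell_{ij}s_{ij}-s_{ij}^2)_+,\qquad e_{ij}=M_{ij}(s_{ij}^2-\ell_{ij}s_{ij})\mathbf 1_{|s_{ij}|\le L}+w_{ij}\ge0 .$$
Since $|s|\mathbf 1_{|s|>L}\le s^2/L$, we have
$$V_{ij}\ge\frac{e_{ij}}d+\frac{\ell_{ij}M_{ij}Z_{ij}}{\sqrt d}-\frac{w_{ij}}d-\frac{|\ell_{ij}|}LM_{ij}Z_{ij}^2 .\tag{5}$$

**Step 3: Sum with the weights $p_iq_j$.** The matrix $(p_i\ell_{ij}q_j)$ has bounded rank and bounded entries, so its nuclear norm is $O(N)$. By (2) and $\|E\|\le\lambda$, the second term of (5) sums to
$$\frac1N\sum p_iq_j\ell_{ij}h_{ij}+O(N/\sqrt d).$$

The matrix $w$ does not depend on the mask. Its entries are independent, bounded, and nonzero with probability $O(\delta)$. Theorem A.1 gives $\|w-\mathbb Ew\|=O(\sqrt d)$ w.h.p., and Lemma 4.5(c) gives $\mathbb Ew_{ij}=(1+o(1))\delta|\ell_{ij}|^3/(3a^2)$. Finally, $\|M\circ Z\|_F^2\le(\lambda+1)^2N$ for large $N$.

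Therefore, w.h.p. and uniformly in $M,p,q$,
$$\sum p_iq_jV_{ij}\ge\frac1d\sum p_iq_je_{ij}+\frac1N\sum p_iq_j\Big(\ell_{ij}h_{ij}-\frac{|\ell_{ij}|^3}{3a^2}\Big)-\frac{CN}L-o(N).\tag{6}$$
Together with (4), this proves the lemma for large $L$. ∎

### B.3 Proof of Lemma 4.7

**Step 1: Count the relevant masks.** Let $z$ be any collection of $n_0$ entries of $Z$, and let $z_J$ be $z$ with the coordinates outside $J$ set to zero. We have $\mathbb Ee^{-dZ_{ij}^2}=\mathbb Ee^{-t_{ij}^2/\delta^2}\le\delta$. Markov's inequality gives
$$\sum_J\mathbb P(\|z_J\|_2^2\le x)\le e^{xd}(1+\delta)^{n_0}\le\exp(xd+\delta n_0).\tag{7}$$

**Step 2: Control all masks of one row.** Fix $\varepsilon'>0$ and put $C_0=\max(\lambda,1/\eta)$. Let $Q$ be a deterministic symmetric matrix with $0\preceq Q\preceq C_0$. Call a row $z$ of $Z$ *$Q$-bad* if some $J$ satisfies $\|z_J\|_2\le C_0$ and
$$z_J^{\mathsf T}Qz_J<\sum_{j\in J,\ j\text{ small}}Q_{jj}z_j^2-\varepsilon'.$$
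We claim that, uniformly in the row and in $Q$,
$$\mathbb P(z\text{ is }Q\text{-bad})\le e^{-\gamma_Nd},\qquad\text{where }\gamma_N\to\infty .\tag{8}$$

Split $J$ into its small part $J'$ and the remainder $J''$. Since $Q\succeq0$,
$$z_J^{\mathsf T}Qz_J-\sum_{j\in J'}Q_{jj}z_j^2\ge\sum_{j\ne k\in J'}Q_{jk}z_jz_k+2z_{J'}^{\mathsf T}Qz_{J''}.$$
The sum on the right is four times the average of $z_{J_2}^{\mathsf T}Qz_{J_1}$ over all ordered partitions $J'=J_1\sqcup J_2$. So a bad row has disjoint sets $J_1,J_2$ such that $\|z_{J_1}\|_2\le C_0$, all entries in $J_2$ are small, and $|z_{J_2}^{\mathsf T}Qz_{J_1}|>\varepsilon'/6$.

Fix $J_1$ and condition on $z_{J_1}$, with $\|z_{J_1}\|_2\le C_0$. Put $y=Qz_{J_1}$, so that $\|y\|_2\le C_0^2$. For $j\notin J_1$, let $\chi_j$ indicate that entry $j$ is small. These indicators are independent and have means at most $L\delta$. Small entries satisfy $|z_j|\le L/\sqrt d$, so the existence of $J_2$ implies
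$$\sum_{j\notin J_1}|y_j|\chi_j>2c_0\sqrt d,\qquad c_0=\frac{\varepsilon'}{12L}.$$

Put $b_0=C_0^4/c_0$. The coordinates with $|y_j|>b_0/\sqrt d$ contribute at most $\sqrt d\,\|y\|_2^2/b_0\le c_0\sqrt d$. Let $\Sigma$ be the contribution of the others. For fixed $x>0$, convexity of the exponential gives
$$\log\mathbb Ee^{x\sqrt d\,\Sigma}\le L\delta\,\frac{e^{xb_0}}{b_0}\sqrt d\,\|y\|_1=O_x(\delta\sqrt{dN})=O_x(\sqrt\delta\,d).$$
Hence $\mathbb P(\Sigma>c_0\sqrt d)\le\exp(-xc_0d+o(d))$. By (7), summing over $J_1$ costs a factor of at most $e^{(C_0^2+1)d}$. Since $x$ is arbitrary, (8) follows.

**Step 3: Control all masks of the matrix.** Fix $n$, and divide the rows into $n$ blocks with sizes between $N/(2n)$ and $2N/n$. For a block $I$, call a mask of the rows outside $I$ *admissible* if the corresponding part $E_{I^c}$ of $E$ has norm at most $\lambda-\eta$. For such a mask put
$$Q^I=\lambda(\lambda^2-E_{I^c}^{\mathsf T}E_{I^c})^{-1},\qquad 0\preceq Q^I\preceq1/\eta .$$
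For large $N$, an admissible mask leaves each row of $Z$ outside $I$ with norm at most $\lambda$. By (7), the expected number of admissible masks is at most $e^{(\lambda^2+1)Nd}$.

For each fixed mask, both admissibility and $Q^I$ depend only on the rows outside $I$. Condition on those rows. By (8), the probability that more than $\varepsilon'|I|$ rows in $I$ are $Q^I$-bad is at most $2^N\exp(-\varepsilon'|I|\gamma_Nd)$. Since $\gamma_N\to\infty$, a union bound shows that w.h.p. this happens for no block and no admissible mask.

By Chernoff's bound, w.h.p. each row has at most $2Ld$ small entries, and each column has at most $4Ld/n$ small entries in each block. Then every mask satisfies
$$\sum_jV_{ij}\le2L^3,\qquad\sum_{i\in I}V_{ij}\le4L^3/n.\tag{9}$$

**Step 4: Take a Schur complement.** Work on the events of Step 3, and let $\|E\|\le\lambda-\eta$. Let $f$ and $g$ be the diagonals of
$$P=\lambda(\lambda^2-EE^{\mathsf T})^{-1},\qquad Q=\lambda(\lambda^2-E^{\mathsf T}E)^{-1}.$$
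Their entries lie in $[1/\lambda,1/\eta]$. The matrices $P,Q$ are the diagonal blocks of the inverse of $\left(\begin{smallmatrix}\lambda&-E\\-E^{\mathsf T}&\lambda\end{smallmatrix}\right)$. The Schur complement formula gives
$$P_{II}=(\lambda-E_IQ^IE_I^{\mathsf T})^{-1}.$$
Every positive definite $Y$ satisfies $(Y^{-1})_{ii}\ge1/Y_{ii}$. So for $i\in I$,
$$\frac1{f_i}+E_iQ^IE_i^{\mathsf T}\le\lambda .$$

The row $E_i$ differs from the masked row of $Z$ by a vector of norm $o(1)$. If row $i$ is not $Q^I$-bad, it follows that
$$\frac1{f_i}+\sum_jV_{ij}g_j-\lambda\le\varepsilon'+o(1)+\sum_jV_{ij}(Q-Q^I)_{jj}.$$
The matrix $Q-Q^I$ is positive semidefinite, with rank at most $|I|$ and norm at most $1/\eta$. By (9), the last term sums over $i\in I$ to at most $4L^3|I|/(n\eta)$. Each bad row contributes at most $2L^3/\eta$ to (3), because $1/f_i\le\lambda$.

Thus the first sum in (3) is at most
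$$N\Big(\varepsilon'+o(1)+\frac{4L^3}{n\eta}+\frac{2L^3\varepsilon'}\eta\Big).$$
This is less than $\varepsilon N/2$ for small $\varepsilon'$ and large $n$. Transposing exchanges $f$ and $g$, and gives the same bound for the second sum. ∎

## Appendix C. Proof of Theorem 4.1

Note that $\delta^{3/2}=\theta^{3/4}N^{-3/8}$.

**Step 1: Upper bound.** Apply Rule 1 with $B=T$. By Lemma 4.5(b) with $\beta=\delta^2h_{ij}$, the entries of $E$ are independent and centered, and
$$|E_{ij}|\le C/\sqrt d,\qquad\mathbb EE_{ij}^2\le(\kappa+o(1))|h_{ij}|^{3/2}/N .$$
For continuous $g$, weak convergence and equicontinuity give
$$\frac1N\sum_j|h(x,y_j)|^{3/2}g(y_j)\to\int|h(x,y)|^{3/2}g(y)\,d\nu_2$$
uniformly in $x$. The same holds with the two variables exchanged. Since $d^{-1/6}\log N\to0$, Theorem A.2 gives $\|E\|\le\sqrt\kappa\,\Lambda(h)+o_{\mathbb P}(1)$.

**Step 2: Reduce the lower bound to a deterministic inequality.** Let $0<\eta<\lambda$, and suppose that $\mathbb P(D(T)\le(\lambda-\eta)\delta^{3/2})$ does not tend to zero. It suffices to show that $\lambda\ge\sqrt\kappa\,\Lambda(h)$.

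Put $v_{ij}=\kappa|h_{ij}|^{3/2}/N$ and fix $\varepsilon>0$. For infinitely many $N$, there are a realization of $W$ and a mask to which both Lemma 4.6 and Lemma 4.7 apply. In Lemma 4.6 take $q=\eta g$, and let $p$ indicate the rows where $\sum_j(v_{ij}-V_{ij})g_j>0$. This gives
$$\sum_i\Big(\sum_j(v_{ij}-V_{ij})g_j\Big)_+\le\varepsilon N/\eta .$$
The columns satisfy the analogous bound. Hence (3) holds with $v$ in place of $V$, and with right side $(1+2/\eta)\varepsilon N$.

Letting $\varepsilon\to0$ along a subsequence, we obtain deterministic $f,g\in[1/\lambda,1/\eta]^N$ for which this right side is $o(N)$.

**Step 3: Pass to the limit.** The functions
$$x\mapsto\frac\kappa N\sum_j|h(x,y_j)|^{3/2}g_j,\qquad y\mapsto\frac\kappa N\sum_i|h(x_i,y)|^{3/2}f_i$$
are bounded and equicontinuous. Along a further subsequence they converge uniformly to continuous functions $F_1$ and $F_2$. Then
$$\frac1N\sum_i\big(1/f_i+F_1(x_i)-\lambda\big)_+\to0.\tag{10}$$
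Since $1/f_i\ge\eta$ and $\nu_1$ has full support, $F_1\le\lambda-\eta$ everywhere. Likewise $F_2\le\lambda-\eta$.

Define $f^*=1/(\lambda-F_1)$ and $g^*=1/(\lambda-F_2)$. By (10), $N^{-1}\sum_i(f^*(x_i)-f_i)_+\to0$. So for every $y$,
$$\kappa\int|h(x,y)|^{3/2}f^*(x)\,d\nu_1\le F_2(y)=\lambda-\frac1{g^*(y)}.$$
The same holds with the variables exchanged. By (1), $\sqrt\kappa\,\Lambda(h)\le\lambda$.

**Step 4: Identify the near-optimal masks.** Let $|h|\equiv1$ and $\|E\|\le2\sqrt\kappa+o_{\mathbb P}(1)$. Fix $\eta\in(0,1)$. Apply both lemmas with $\lambda=2\sqrt\kappa+2\eta$, $\varepsilon=\eta$ and a large $L\ge1/\eta$. The estimates below hold w.h.p., with $C$ independent of $\eta$.

Let $\rho_i$ and $\rho_j'$ be the row and column sums of $V$. They are at most $\lambda^2$. Using $1/f_i+\rho_if_i\ge2\sqrt{\rho_i}$ and its analogue for columns in (3), we get
$$\sum_i(\sqrt{\rho_i}-\sqrt\kappa)+\sum_j\big(\sqrt{\rho_j'}-\sqrt\kappa\big)\le3\eta N .$$
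Lemma 4.6 gives $\sum_i(\kappa-\rho_i)_+\le\eta N$, and likewise for columns. Hence $\sum_i(\sqrt{\rho_i}-\sqrt\kappa)_+\le C\eta N$, and so $\sum V_{ij}\le(\kappa+C\eta)N$.

By uniform continuity, $h$ is constant on products of small cells. We may therefore take $\ell=ah$ in (6). With $p=q=\mathbf 1$, this yields
$$\sum e_{ij}\le C\eta Nd .$$

The positions where $M\ne M^\circ$ fall into three classes.

- Those with $|s_{ij}|>L$ are kept by $M$. There are at most $\lambda^2Nd/L^2$ of them.
- Those where $s_{ij}$ is within $\eta^{1/3}$ of $0$ or of $\ell_{ij}$ number at most $C\eta^{1/3}Nd$, by Chernoff's bound.
- At all others, $e_{ij}=|s_{ij}|\,|s_{ij}-\ell_{ij}|\ge\eta^{2/3}$. There are at most $C\eta^{1/3}Nd$ of them.

Since $Nd=\theta^{1/2}N^{7/4}$ and $\eta$ is arbitrary, the theorem follows. ∎

## Appendix D. Proofs of Proposition 2.1, Theorems 4.2 and 4.3, and Corollary 4.4

### D.1 Proof of Proposition 2.1

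We may assume that the second moment is finite. We use the Hammersley–Chapman–Robbins inequality. The $\chi^2$-divergence between $N(-m,1)$ and $N(m,1)$ is $e^{4m^2}-1$, and replacing $m_{ij}$ by $-m_{ij}$ changes the sign of $\mathbb EA_{ij}$. By Cauchy–Schwarz, for large $N$,
$$4(\mathbb EA_{ij})^2\le(e^{4m_{ij}^2}-1)\operatorname{Var}A_{ij}\le\frac{16K^2}N\operatorname{Var}A_{ij}.$$
Summing over the entries gives
$$\|\mathbb EA\|^2\le\frac{4K^2}{N}\,\mathbb E\|A-S\|_F^2\le4K^2\,\mathbb E\|A-S\|^2.$$
Now use $\|S\|\le\|\mathbb EA\|+\mathbb E\|A-S\|$. ∎

### D.2 Proof of Theorem 4.2

**Step 1: Bound the total weight from below.** Let $\Phi$ be the entrywise sign of a fine step approximation of $(h_{ij})$, constructed as in B.2. It has rank at most some constant $r_0$, and $\langle\Phi,T\rangle\ge(1-\varepsilon/4)\|h\|_1N$ for large $N$. Since $\|\Phi\|_*\le\sqrt{r_0}N$, every matrix $A$ satisfies
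$$\sum|A_{ij}|\ge\langle\Phi,A\rangle\ge\big((1-\varepsilon/4)\|h\|_1-\sqrt{r_0}\,\|A-T\|\big)N.\tag{11}$$

**Step 2: Budgets below the threshold.** If $A=M\circ W$ and $M$ has at most $k$ ones, then
$$\sum|A_{ij}|\le N^{-1/2}\Big(k\sqrt{\log N}+\sum\big(|t_{ij}|-\sqrt{\log N}\big)_+\Big).$$
Since $|m_{ij}|\le(\log N)^{-1/2}$, each term of the last sum has mean $O(N^{-1/2}/\log N)$. For $k\le(1-\varepsilon)k_*$, the right side is therefore at most $(1-\varepsilon)\|h\|_1N+o_{\mathbb P}(N)$. With (11), this proves part 1.

**Step 3: Lower bound above the threshold.** If $\|A-T\|$ is below a small constant, then (11) and Cauchy–Schwarz give $\|A\|_F\ge cN/\sqrt k$. Since $\|T\|_F=O(1)$,
$$\|A-T\|\ge\frac{\|A-T\|_F}{\sqrt N}\ge c\sqrt{N/k}-\frac C{\sqrt N}.$$
If $\|A-T\|$ is not below that constant, the final bound holds trivially, because $k\ge N$. Theorem 4.1 also gives $D_k(T)\ge D(T)\ge cN^{-3/8}$ w.h.p. These two estimates prove the lower bound in part 2.

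**Step 4: Construct the mask.** Put
$$u=\max\{(1+\varepsilon/2)\|h\|_1N^{3/2}/k,\ C_1N^{-1/4}\}.$$
Then $u\le(1-c_\varepsilon)\sqrt{\log N}$ for some $c_\varepsilon>0$. Delete all entries with $h_{ij}=0$. For the others, set
$$\beta_{ij}=\mathbb E|t_{ij}|\mathbf 1_{u<t_{ij}\operatorname{sign}h_{ij}\le2u}.$$
This is at least $cu^2$ if $u\le1$, and at least $ce^{-(u+2)^2/2}$ if $u\ge1$. For large $C_1$ and $N$, we thus have $\beta_{ij}\ge\|h\|_\infty/\sqrt N$.

Keep each entry that falls in this window independently with probability $|h_{ij}|/(\sqrt N\beta_{ij})$. The resulting matrix $A$ has independent entries, and
$$\mathbb EA=T,\qquad\mathbb P(A_{ij}\ne0)\le\frac{|h_{ij}|}{u\sqrt N},\qquad\mathbb EA_{ij}^2\le\frac{2u|h_{ij}|}{N^{3/2}},\qquad|A_{ij}|\le\frac{2u}{\sqrt N}.$$
The expected number of kept entries is at most $(1+o(1))k/(1+\varepsilon/2)$. By Chebyshev's inequality, their number is at most $k$ w.h.p. Theorem A.1 gives $\|A-T\|\le C(u/\sqrt N)^{1/2}$ w.h.p., which is the upper bound in part 2. ∎

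### D.3 Proof of Theorem 4.3

Here $u\asymp G^{1/2}N^{-1/4}$. Put $Y_{ij}=W_{ij}\mathbf 1_{|t_{ij}|\le u}$ and $Y'_{ij}=|Y_{ij}|-2G/N$. The densities of $t_{ij}$ and $\mathcal N$ differ by at most $|m_{ij}|$, so
$$|\mathbb EY_{ij}|,\ |\mathbb EY'_{ij}|\le u^2|S_{ij}|.$$
Both mean matrices thus have norm at most $K_0u^2$. By Theorem A.1 and Chernoff's bound, the following hold w.h.p.:

- $\|Y\|+\|Y'\|\le Cu^{3/2}$;
- every row and column of $Y$ has at most $CuN$ nonzero entries.

This event does not involve $T$. On it, for every $T$ with $\gamma_2(T)\le G/N$,
$$\mathbb E[A\mid W]-T=\tfrac12Y+\frac N{2G}\,T\circ Y'.$$
By Schur's inequality, the right side has norm at most $Cu^{3/2}$.

Given $W$, the entries of $A-\mathbb E[A\mid W]$ are independent, centered and bounded by $u/\sqrt N$. Their variances sum to at most $Cu^3$ in each row and column. Theorem A.1 now gives the error bound. The other two bounds hold because $A$ has at most $CuN^2$ nonzero entries, each of size at most $u/\sqrt N$. ∎

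### D.4 Proof of Corollary 4.4

The singular values of $W$ are almost surely simple. Give each pair $(u'_l,v'_l)$ an independent random sign. The law of $W$ is invariant under left multiplication by orthogonal matrices that fix the column space of $S$ pointwise. So the component of $u'_l$ orthogonal to that space is rotationally invariant in the orthogonal complement, and it has length at most one. Its entries are therefore $O(\sqrt{\log N/N})$ w.h.p.

The component inside the column space satisfies the same bound by hypothesis. The argument also applies to $v_l'$. Hence $\gamma_2(\widehat S)\le C\log N/N$ w.h.p., and Theorem 4.3 applies. Also $\|W\|_F^2/N\to1$ in probability.

Finally, the logits differ by at most $K^2\|A-\widehat S\|$ in $\ell_\infty$, and cross-entropy is $2$-Lipschitz for that norm. ∎

## Appendix E. Proofs of the generalized results

### E.1 Proof of Theorem 5.1

The function $D=D(T)$ is a minimum of functions of $W$ that are $1$-Lipschitz in the Frobenius norm. The Gaussian Poincaré inequality gives $\operatorname{Var}D\le1/N$.

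**Step 1: Lower bound.** Let $A$ be an optimal masked matrix, with ties broken in a fixed order, and put $B=\mathbb EA\in\mathcal B$. By Jensen's inequality, $\|T-B\|\le\mathbb ED$. By Lemma 4.5(a), each row satisfies
$$\frac cN\sum_j|\sqrt NB_{ij}|^{3/2}\le\sum_j\operatorname{Var}A_{ij}\le\mathbb E\sum_j(A_{ij}-T_{ij})^2\le\mathbb ED^2\le(\mathbb ED)^2+\frac1N .$$
The columns satisfy the same bound. Hence $\mathcal K(T)\le C(\mathbb ED+N^{-1/2})$.

**Step 2: Upper bound.** Given $B\in\mathcal B$, apply Rule 1 and also delete all entries with $|t_{ij}|>5\sqrt{\log N}$. For large $N$ this changes each mean by at most $N^{-2}$, so $\|\mathbb EA-B\|\le1/N$. Lemma 4.5(b) and Theorem A.1 give
$$\mathbb E\|A-\mathbb EA\|\le C\omega(B)+C\log N/\sqrt N .$$
Add $\|T-B\|$ and minimize over $B$. ∎

### E.2 Proof of Corollary 5.2

Taking $B=T$ gives $\mathcal K(T)\le\omega(T)\le(K\sqrt{r/N})^{3/4}$. Conversely, suppose $\|T-B\|\le1/(2K)$. By Hölder's inequality,
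$$\frac r{2K^2}\le\|T\|_F^2-\|T-B\|\,\|T\|_*\le\langle B,T\rangle\le K\sqrt{rN}\,\omega(B)^{4/3}.$$
So every $B$ satisfies $\|T-B\|+\omega(B)\ge c_K(r/N)^{3/8}$. Apply Theorem 5.1, whose additive errors and fluctuations are $o(N^{-3/8})$. ∎

### E.3 Proof of Theorem 5.3

Condition on $\xi,\zeta$. Assumption 1 holds w.h.p., as do the estimates on these vectors used below. Put $\tau=(\tfrac32\log N)^{1/2}$ and $\mu=\mathbb E|\mathcal N|^{3/2}$, so that
$$\Delta^2=\kappa\mu(\theta\tau)^{3/2}N^{-3/4}.$$
Fix $\varepsilon\in(0,1/2)$.

**Step 1: Upper bound.** Clip the entries of $\xi,\zeta$ at $\pm\tau$ to obtain $\xi',\zeta'$, and put $B=\theta\xi'\zeta'^{\mathsf T}/N$. Since $\mathbb E(|\mathcal N|-\tau)_+^2=O(N^{-3/4})$, we have $\|T-B\|=O_{\mathbb P}(N^{-3/8})=o_{\mathbb P}(\Delta)$.

Apply Rule 1 to $B$, and put $p_i=|\xi'_i|^{3/2}$ and $q_j=|\zeta_j'|^{3/2}$. By Lemma 4.5(b), the entries of $(A-B)/\Delta$ are bounded by $N^{-1/3}$ for large $N$. Their variances are at most $(1+o(1))p_iq_j/(\mu\tau^{3/2}N)$. Choose
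$$1/f_i=1+\varepsilon-p_i/\tau^{3/2},\qquad1/g_j=1+\varepsilon-q_j/\tau^{3/2}.$$
These satisfy $f_i,g_j\le1/\varepsilon$. By dominated convergence and Chebyshev's inequality, both $N^{-1}\sum p_if_i$ and $N^{-1}\sum q_jg_j$ tend to $\mu/(1+\varepsilon)$ in probability. Theorem A.2 gives $\|A-B\|\le(1+\varepsilon+o(1))\Delta$ w.h.p.

**Step 2: Lower bound.** Let $A$ be optimal, and now put $B=\mathbb EA$, where expectations are over $R$. We may assume $\mathbb ED\le2\Delta$, so that $\|B-T\|\le2\Delta$. The set $I=\{i:\xi_i\ge(1-\varepsilon)\tau\}$ has at least $N^{1/4+\varepsilon}$ elements w.h.p. Define
$$\beta_j=(1-\varepsilon)\theta\tau\zeta_j/\sqrt N,\qquad\ell_j=a\operatorname{sign}(\beta_j)|\beta_j|^{1/2}.$$

For $\chi\in\{0,1\}$ we have $\chi t^2\ge\ell\chi t-(\ell t-t^2)_+$. With Lemma 4.5(c), this gives
$$\frac1{|I|}\sum_{i\in I}\mathbb E\|A_i\|_2^2\ge\frac1{\sqrt N|I|}\sum_{i\in I}\sum_j\ell_jB_{ij}-\frac{1+o(1)}{3a^2N}\sum_j|\ell_j|^3 .$$
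Replacing $B$ by $T$ changes the first term by at most
$$\frac{2\Delta\|\ell\|_2}{\sqrt{N|I|}}=O\big(\Delta\,\tau^{1/2}N^{-3/8-\varepsilon/2}\big)=o(\Delta^2).$$
For $i\in I$ we have $\ell_j\sqrt N\,T_{ij}\ge a|\beta_j|^{3/2}$. Hence
$$\frac1{|I|}\sum_{i\in I}\mathbb E\|A_i\|_2^2\ge\frac{\kappa+o(1)}N\sum_j|\beta_j|^{3/2}-o(\Delta^2)=\big((1-\varepsilon)^{3/2}+o(1)\big)\Delta^2 .$$

On the other hand, $\|A_i\|_2\le D+\|T_i\|_2=D+o(\Delta)$ uniformly in $i$, and $\operatorname{Var}D\le1/N=o(\Delta^2)$. It follows that $D\ge((1-\varepsilon)^{3/4}-o_{\mathbb P}(1))\Delta$. Letting $\varepsilon\to0$ in both steps proves the theorem. ∎
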